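# A short proof of the lifting theorem for minimal induced covers of the precedence constrained knapsack problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note concerns sequential lifting for the precedence constrained knapsack polytope, under the usual assumptions that the precedence graph is acyclic and that each item fits in the knapsack together with its predecessors. Van de Leensel, van Hoesel and van de Klundert proved that if the predecessors of a minimal induced cover are lifted first, in reversed topological order, then each coefficient is the decrease in the number of components of a graph. We derive their theorem, including validity and the facet property at every stage, from one identity: the slack of the lifted inequality at a feasible solution is the number of trees in a certain forest, minus one. No supermodularity argument is needed. We also give short proofs of two companion results. Computing the first coefficient outside the cover and its predecessors is strongly NP-hard, and their lifting procedure for K-covers, with predecessors lifted first, yields a facet.

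## 1. Introduction

An instance of the knapsack problem consists of items $V=\{1,\dots,n\}$ with values $c_i\in\mathbb Z$ and weights $a_i\in\mathbb Z^+$, and a capacity $b\in\mathbb Z^+$. In the precedence constrained knapsack problem (PCKP) there is also a directed graph $D=(V,A)$, in which an arc $(i,j)$ forbids packing $j$ without $i$. The problem reads

$$\max\ \sum_{i\in V}c_ix_i \tag{1}$$

$$\text{s.t.}\quad \sum_{i\in V}a_ix_i\le b, \tag{2}$$

$$x_i\ge x_j\qquad (i,j)\in A, \tag{3}$$

$$x_i\in\{0,1\}\qquad i\in V. \tag{4}$$

Constraints of this form occur in manufacturing, mining and network design (see [2, 11]). The problem is strongly NP-hard (Garey and Johnson [6]), although dynamic programming solves it in pseudopolynomial time on trees (Johnson and Niemi [8]).

Boyd [3] carried several classes of knapsack inequalities over to the PCKP-polytope. Park and Park [13] gave a combinatorial procedure for lifting cover inequalities in the presence of precedence constraints. Van de Leensel, van Hoesel and van de Klundert [11] studied exact sequential lifting. Their central result, Theorem 4 of [11], expresses the coefficients of the predecessors of a minimal induced cover as differences of component counts, so that they can be computed in polynomial time. They complement it with a hardness result for the other coefficients and a facet theorem for K-covers. Among later contributions, Atamtürk and Zhang [1] characterize lifting coefficients for induced-minimal covers of a related mixed-integer set, Boland et al. [2] derive facets from cliques, and Espinoza, Goycoolea and Moreno [5] study separation, strengthening and lifting.

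The proof of the central result in [11] has three parts: the component count is shown to be supermodular, a formula for the sum of the coefficients in a component is proved by induction, and the two are combined in a validity estimate and an induction along the lifting order. We replace these by counting the nodes and arcs of one forest. The count gives the exact slack of every feasible solution, and so settles validity and tightness together.

The theorems below are those of [11]; our contribution is the proofs. The tight points in Subsection 3.2 are also the ones used in [11]. The forest is built in the manner of Kruskal [9]. Counting nodes minus edges in a subforest is a familiar way to prove inequalities. It underlies the bound of Hunter [7] and Worsley [15] on the probability of a union, and Dettori and Di Gregorio [4] use a closely related tree count for the multilinear polytope. We have not seen it applied to the present theorem. Our detailed comparison is with the proofs in [11]; for [1, 5, 13] we rely on published summaries.

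Section 2 fixes notation. Section 3 treats minimal induced covers, with the main theorem in Subsection 3.2 and the hardness result in Subsection 3.3. Section 4 treats K-covers, and Section 5 concludes. The only outside result on which the proofs depend is the NP-completeness of Clique.

## 2. Notation

We take $A$ to be transitive. If $(i,j)\in A$, then $i$ is a *predecessor* of $j$ and $j$ is a *successor* of $i$. For $W\subseteq V$, let $T(W)$ consist of $W$ and all predecessors of its items, let $a(W)=\sum_{i\in W}a_i$, and let $x^W$ be the characteristic vector of $W$. The set $W$ is *closed* if $T(W)=W$, and *feasible* if it is closed and $a(W)\le b$. Thus the solution set $X$ of (2)–(4) consists of the vectors $x^W$ with $W$ feasible.

A set $C$ is *incomparable* if no arc joins two of its items. For such a set we put $P(C)=T(C)\setminus C$ and $R(C)=V\setminus T(C)$. We abbreviate $T(\{i\})$ and $P(\{i\})$ to $T(i)$ and $P(i)$. The words *component*, *tree* and *forest* refer to the underlying undirected graph.

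We make the same two assumptions as [11].

**Assumption 1.** *$D$ has no directed cycle.*

**Assumption 2.** *$a(T(i))\le b$ for every $i\in V$.*

The vectors $x^{T(i)}$ form a triangular matrix with unit diagonal when the items are ordered topologically. They lie in $X$, as does $0$, so $\operatorname{conv}(X)$ has dimension $n$.

## 3. Minimal induced covers

### 3.1. Sequential lifting

**Definition 1.** An incomparable set $C$ is a *minimal induced cover* (MIC) if $a(T(C))>b$ and $a(T(C)\setminus\{c\})\le b$ for every $c\in C$.

By Assumption 2, a MIC has at least two items. We record the lifting order by renumbering the items.

**Definition 2.** Let $C$ be incomparable. The items are numbered in *PFRS-order* (predecessors first, remaining variables second) if

- $C=\{1,\dots,s\}$, $P(C)=\{s+1,\dots,t\}$ and $R(C)=\{t+1,\dots,n\}$;
- each item of $P(C)$ comes after its successors in $P(C)$ (reversed topological order);
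- each item of $R(C)$ comes after its predecessors in $R(C)$ (topological order).

By transitivity, acyclicity and incomparability, an item of $C$ has no successor in $T(C)$. Therefore

$$(i,j)\in A\ \text{ and }\ i,j\in T(C)\quad\Longrightarrow\quad j<i. \tag{5}$$

Write $z_i=1-x_i$ for $i\in P(C)$ and $z_i=x_i$ for $i\in R(C)$. For $s\le k\le n$, let

$$X_k=\{x\in X\mid z_i=0\text{ for all } i>k\},\qquad L_k(x)=\sum_{i\in C}x_i+\sum_{i=s+1}^{k}\alpha_iz_i .$$

For a MIC $C$, sequential lifting (see Nemhauser and Wolsey [12]) starts from $L_s(x)\le s-1$ and defines, for $k=s+1,\dots,n$,

$$\alpha_k=s-1-\max\{L_{k-1}(x)\mid x\in X_k,\ z_k=1\}. \tag{6}$$

This is the procedure (12), (14) of [11].

### 3.2. Lifting the predecessors of a minimal induced cover

Fix a MIC $C$ and a PFRS-order.

**Definition 3.** For $i\le t$, let $D_i$ be the subgraph of $D$ induced by $\{1,\dots,i\}$. For $i\in P(C)$, let $\gamma_i$ be the number of components of $D_{i-1}$ minus the number of components of $D_i$.

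We construct a graph $H$ on $T(C)$ as follows. For each item $i\le t$, and each component of $D_{i-1}$ containing a successor of $i$, select one arc from $i$ into that component. Let $H$ consist of the selected arcs, and let $H[Z]$ denote its subgraph induced by $Z$.

**Lemma 1.** *The graph $H$ is a forest, and $H[\{1,\dots,i\}]$ has the same components as $D_i$ for every $i\le t$. If $s\le k\le t$, $x\in X$ and $Z=\{i\le k\mid x_i=0\}$, then*

$$\sum_{i\in C}x_i+\sum_{i=s+1}^k\gamma_i(1-x_i)\;=\;s-(\text{number of trees of }H[Z]). \tag{7}$$

*Proof.* Let $d_i$ be the number of arcs selected at $i$. By (5), all arcs between $i$ and earlier items leave $i$. So adding $i$ merges it with the same $d_i$ components in $D$ as in $H$. In $H$ it is joined to each of them by a single arc, which creates no cycle. This proves the first statement, and shows that $d_i=\gamma_i+1$ for $i\in P(C)$. For $i\in C$ we have $d_i=0$.

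An arc of $H$ with its tail in $Z$ has its head in $Z$, by (3) and (5). Hence the forest $H[Z]$ has exactly $\sum_{i\in Z}d_i$ arcs, and its number of trees is

$$|Z|-\sum_{i\in Z}d_i\;=\;|Z\cap C|-\sum_{i\in Z\setminus C}\gamma_i .$$

This is (7). □

**Theorem 1** ([11, Theorem 4]). *Let $C$ be a MIC and let the items be numbered in PFRS-order. For every $k$ with $s\le k\le t$, the inequality*

$$\sum_{i\in C}x_i+\sum_{i=s+1}^k\gamma_i(1-x_i)\le |C|-1 \tag{8}$$

*is valid for $X$ and defines a facet of $\operatorname{conv}(X_k)$. Moreover, $\alpha_k=\gamma_k$ for every $k\in P(C)$.*

*Proof.* Every $x\in X$ omits an item of $C$, so the set $Z$ in Lemma 1 is nonempty. By (7), inequality (8) holds, with equality exactly when $H[Z]$ is a tree.

For $j\le k$, let $Z_j$ be the node set of the component of $D_j$ that contains $j$, and let $\theta^j=x^{T(C)\setminus Z_j}$. By (5), $Z_j$ contains every successor in $T(C)$ of each of its items. Hence $T(C)\setminus Z_j$ is closed and omits an item of $C$, so it is feasible by Definition 1. Thus $\theta^j\in X_k$. Since $H[Z_j]$ is a tree, $\theta^j$ satisfies (8) with equality.

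The largest item of $Z_j$ is $j$. So the vectors $x^{Z_1},\dots,x^{Z_k}$ are linearly independent, and $\theta^1,\dots,\theta^k$ are affinely independent. The set $X_k$ has only $k$ free coordinates, and it also contains $x^{P(C)}$, where the left-hand side of (8) is $0<s-1$. Therefore $\operatorname{conv}(X_k)$ has dimension $k$ and (8) defines a facet of it.

Finally, let $k\in P(C)$ and suppose that $\alpha_i=\gamma_i$ for $s<i<k$. When $x_k=0$, inequality (8) reads $L_{k-1}(x)\le s-1-\gamma_k$, and $\theta^k$ attains this bound. So (6) gives $\alpha_k=\gamma_k$. □

As noted in [11], all the $\gamma_i$ can be computed in one pass over the arcs with a set union structure (Tarjan [14]).

### 3.3. Lifting the remaining variables

We next consider the two decision problems compared in [11].

**Clique** (NP-complete, see [6])

INSTANCE: A simple graph $G=(U,E)$ and an integer $\kappa$ with $3\le\kappa\le|U|$.

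QUESTION: Does $G$ have $\kappa$ pairwise adjacent vertices?

**PCKP-MIC-R(C)-lifting**

INSTANCE: A PCKP instance, a MIC $C$ with $R(C)\neq\emptyset$, a PFRS-order, the lifted inequality $L_t(x)\le s-1$, and an integer $\beta$.

QUESTION: Is $\alpha_{t+1}\le\beta$?

The reduction below uses the standard encoding of a graph in which each edge is preceded by its two endpoints (compare [10, Theorem 5.2]). Two extra items play the roles that they have in [11]. The simplification is that one of them precedes *every* edge. All vertex coefficients are then zero, and all weights but one can be taken equal to 1.

**Theorem 2** ([11, Theorem 5]). *PCKP-MIC-R(C)-lifting is strongly NP-complete.*

*Proof.* The given coefficients can be checked by Theorem 1. A positive answer is certified by a vector $x\in X_{t+1}$ with $x_{t+1}=1$ and $L_t(x)\ge s-1-\beta$. So the problem is in NP.

Take an instance of Clique and put $h=\binom{\kappa}{2}$. Delete the isolated vertices and add $\kappa^2$ disjoint edges on new vertices. This preserves the answer and ensures that $|U|+|E|\ge\kappa+h+2$.

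Let $V=E\cup U\cup\{r,q\}$. The arcs are $(u,e)$ for each edge $e$ and each endpoint $u$ of $e$, $(r,e)$ for each edge $e$, and $(r,q)$. Give every item value 0, give every item other than $q$ weight 1, and set

$$b=|U|+|E|,\qquad a_q=b-1-\kappa-h\ge1 .$$

Assumptions 1 and 2 hold, since $a(T(e))=4\le b$ and $a(T(q))=b-\kappa-h$. As $a(T(E))=b+1$, the set $C=E$ is a MIC, with $P(C)=U\cup\{r\}$ and $R(C)=\{q\}$.

Lift $r$ first, then $U$, then $q$. Item $r$ already connects all of $E$, so by Theorem 1

$$L_t(x)=\sum_{e\in E}x_e+(|E|-1)(1-x_r).$$

Setting $x_q=1$ forces $x_r=1$ and leaves capacity $\kappa+h$. Hence $\alpha_q=|E|-1-\mu$, where $\mu$ is the largest number of edges in a subgraph of $G$ with at most $\kappa+h$ vertices and edges in total. If such a subgraph has at least $h$ edges, then it has at most $\kappa$ vertices, and so it is a clique on $\kappa$ vertices. Conversely, a clique on $\kappa$ vertices is such a subgraph.

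Thus $\alpha_q\le\beta:=|E|-1-h$ if and only if $G$ has the required clique. All numbers in the construction are polynomially bounded. □

### 3.4. An example

Take seven items of weight 1 and $b=6$. Let item 5 precede $1,2$, let item 6 precede $1,2,3$, and let item 7 precede $2,3,4$. Then $C=\{1,2,3,4\}$ is a MIC. One choice of $H$ is the path $1,5,2,6,3,7,4$, and the lifted inequality is

$$x_1+x_2+x_3+x_4+(1-x_5)+(1-x_6)+(1-x_7)\le3 .$$

The sets $Z_j$ are the four singletons of $C$, followed by $\{1,2,5\}$, $\{1,2,3,5,6\}$ and $V$. Each induces a subpath and gives a tight solution. The solution that omits $\{1,2,4,5\}$ induces two subpaths, and its slack is 1.

## 4. K-covers

**Definition 4.** An incomparable set $C$ is a *$K$-cover*, where $2\le K\le|C|$, if each of its $K$-element subsets is a MIC.

For a $K$-cover, $L_s(x)=\sum_{i\in C}x_i\le K-1$ is valid, but $X_s$ may be empty. The procedure (21), (22) of [11] therefore maximizes over all of $X$. With the items in PFRS-order, it sets

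$$\alpha_k=K-1-\max\{L_{k-1}(x)\mid x\in X,\ z_k=1\},\qquad k=s+1,\dots,n. \tag{9}$$

The set in (9) is nonempty: it contains $0$ if $k\in P(C)$, and $x^{T(k)}$ if $k\in R(C)$.

We use Definition 4 in the following form. If $S\subseteq C$, $|S|\le K-1$ and $c\in C\setminus S$, then

$$\text{every closed subset of } T(S)\cup P(c)\text{ is feasible.} \tag{10}$$

Indeed, $T(S)\cup P(c)\subseteq T(S')\setminus\{c\}$ for any $K$-element set $S'$ with $S\cup\{c\}\subseteq S'\subseteq C$.

The proof below uses essentially the same exchanges of items as [11]. It is shorter because a solution that is tight at one stage is automatically tight at all later stages, so the maximizers in (9) need not be extended to accommodate later coefficients.

**Theorem 3** ([11, Theorem 7]). *Let $C$ be a $K$-cover, let the items be numbered in PFRS-order, and let the coefficients be given by (9). Then all $\alpha_k$ are nonnegative, and $L_n(x)\le K-1$ is valid for $X$ and defines a facet of $\operatorname{conv}(X)$.*

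*Proof.* If $L_{k-1}\le K-1$ on $X$, then (9) gives $\alpha_k\ge0$ and $L_k\le K-1$ on $X$. By induction,

$$L_s\le L_{s+1}\le\dots\le L_n\le K-1\quad\text{on }X .$$

Call $x\in X$ *tight* if $L_n(x)=K-1$. The chain shows that, for $x\in X$,

$$L_k(x)=K-1\quad\Longrightarrow\quad x\text{ is tight, and }\alpha_iz_i=0\text{ for all }i>k. \tag{11}$$

Let $g(x)=\lambda_0+\sum_{i\in C}\lambda_ix_i+\sum_{i\notin C}\lambda_iz_i$ be an affine function that vanishes at all tight points. Since $\operatorname{conv}(X)$ has full dimension, it suffices to show that $g$ is a multiple of $L_n-(K-1)$.

*Items of $C$.* Let $c,c'\in C$ be distinct, and choose $S\subseteq C\setminus\{c,c'\}$ with $|S|=K-2$. The sets $T(S\cup\{c\})\cup P(c')$ and $T(S\cup\{c'\})\cup P(c)$ are feasible by (10) and tight by (11). They differ only by exchanging $c$ and $c'$, so $\lambda_c=\lambda_{c'}$. After subtracting a multiple of $L_n-(K-1)$ from $g$, we may assume that $\lambda_c=0$ for all $c\in C$. It remains to show that $g=0$.

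*Items $k\in P(C)$ with $\alpha_k=0$.* Let $x$ attain the maximum in (9), so that $x_k=0$ and $L_{k-1}(x)=K-1$. Put $S=\{c\in C\mid x_c=1\}$. Dropping the items outside $T(S)$ cannot decrease $L_{k-1}$, so $L_{k-1}(x^{T(S)})=K-1$.

Let $c\in C$ be a successor of $k$. Since $x_k=0$, we have $c\notin S$ and $k\notin T(S)$. The closed sets $T(S)\cup P(k)$ and $T(S)\cup T(k)$ lie in $T(S)\cup P(c)$, so they are feasible. By (5) they agree with $T(S)$ on the items before $k$, so they are tight by (11). They differ only in $k$, and hence $\lambda_k=0$.

*All other coefficients.* For each $k=s,\dots,n$ we choose $x\in X$ with $L_k(x)=K-1$ that contains no item of $R(C)$ numbered after $k$.

- For $k=s$, take $x^{T(S)}$ with $S\subseteq C$ and $|S|=K-1$. It lies in $X$ by (10).
- For $k>s$, take a maximizer in (9) and drop the items of $R(C)$ numbered after $k$. All successors of a dropped item are later items of $R(C)$, so the result lies in $X$. It still has $L_k(x)=K-1$ and $z_k=1$.

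Such an $x$ is tight, and $\lambda_iz_i=0$ for every $i>k$. For $i\in R(C)$ this holds by the choice of $x$. For $i\in P(C)$ it holds by (11) if $\alpha_i>0$, and by the previous step if $\alpha_i=0$. The equation $g(x)=0$ thus gives $\lambda_0=0$ for $k=s$, and

$$\lambda_0+\sum_{s<i<k}\lambda_iz_i+\lambda_k=0$$

for $k>s$. By induction on $k$, every $\lambda_k$ is zero. □

## 5. Concluding remarks

For a MIC, that is, for $K=|C|$, the procedures (6) and (9) give the same coefficients. For $k\in P(C)$ this is because (8) is valid on all of $X$ and is attained at $\theta^k\in X_k$. For $k\in R(C)$ it is because later items can be dropped from a maximizer. Theorem 3 therefore also shows that the fully lifted MIC-inequality defines a facet of $\operatorname{conv}(X)$, which is Theorem 1 of [11].

Identity (7) says somewhat more than Theorem 1. A feasible solution is tight for (8) exactly when the items that it omits from $\{1,\dots,k\}$ induce a subtree of $H$. We have not revisited the results of [11] on more general lifting orders, $(1,k)$-configurations or tree knapsacks, nor its computational experiments.
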